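# THE EVALUATION COMPLEXITY OF SEPARABLE CONVEX PROBLEMS WITH LINEAR CONSTRAINTS AND ARBITRARILY SPACED BREAKPOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact minimization, subject to known linear constraints, of a sum of $n$ convex piecewise-linear functions of one variable. Each function is given by an evaluation oracle, and its breakpoints lie in a known but arbitrarily spaced grid with at most $N$ pieces. We prove that $O(n^{3/2}\log N)$ evaluations suffice for a deterministic algorithm, whatever the numerical data are. This bound counts evaluations only and is not a bound on the running time. We also prove that the exponent $3/2$ is optimal: for suitable constraints and grids with $N=n^{O(\log n)}$, even a randomized algorithm needs $\Omega(n^{3/2}/\log^{9/2}n)$ evaluations.

**Key words.** Separable convex function, piecewise-linear function, oracle complexity, lower bound

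**AMS subject classifications.** 90C25, 90C60, 68Q17

## 1. Introduction.

In this paper, we study how many linear pieces of a separable convex function must be inspected in order to minimize it exactly over a polytope. The function has the form $F(x)=\sum_{j=1}^nF_j(x_j)$, where each $F_j$ is given by an oracle and is linear between consecutive points of a known grid with at most $N$ pieces. The optimality of a given point can be verified with $3n$ evaluations. We ask how many evaluations are needed to find such a point, if the bound may depend on nothing but $n$ and $N$.

The question comes from the work of Chubanov [4]. He points out that the list of pieces of such a function can be exponentially long, and he gives a polynomial algorithm that never forms the list. It finds an $\varepsilon$-approximate solution with $O(n^2)$ evaluations times logarithmic factors depending on $\varepsilon$ and on the numerical data. For equally spaced breakpoints, it also yields an exact solution [4, Corollary 13], with a bound that depends on the binary size of the instance.

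Other general methods depend on the numerical data as well. The auxiliary programs of Hochbaum and Shanthikumar [11] grow linearly with the subdeterminants of the coefficient matrix. The bounds of Jiang [12] are independent of the function values but depend on the encoding of the minimizers. The recent bound of Cui, Li, and Miao [6] for separable quadratic objectives depends on the encoding of the matrix. The closest algorithmic result is that of Dong, Jiang, Lee, Padmanabhan, and Ye [7]. They minimize a sum of $n$ convex functions of boundedly many variables with $O(n\log(n/\varepsilon))$ subgradient calls, where $\varepsilon$ is a relative accuracy. However, the accuracy needed to identify an exact solution is not bounded in terms of $n$ and $N$.

For the resource allocation problem, which has one equation and integer breakpoints, $O(n\log N)$ evaluations suffice; see Frederickson and Johnson [8], and Hochbaum [10] for lower bounds. For general constraints, an argument in the manner of Clarkson [5] gives $O(n^2\log N)$ evaluations (Remark 4.1). We know of no better published bound in terms of $n$ and $N$ alone, and of no lower bound exceeding $n\log N$ by a power of $n$. In view of [7] and [8], one might expect a nearly linear answer.

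We show that the correct exponent is $3/2$. Theorem 4 gives a deterministic algorithm that uses $O(n^{3/2}\log N)$ evaluations. As in the model of ten Eikelder and van Amerongen [14], only evaluations are counted, and we do not claim that the computation between them takes polynomial time. Theorem 8 gives constraints and grids with $N=n^{O(\log n)}$ for which every randomized algorithm needs $\Omega(n^{3/2}/\log^{9/2}n)$ evaluations. With $N$ polynomial in $n$, we obtain any fixed exponent below $3/2$.

The lower bound starts from a search problem of a type known in Boolean query complexity. It combines the pointer functions of Göös, Pitassi, and Watson [9] and Ambainis et al. [2] with the cheat sheets of Aaronson, Ben-David, and Kothari [1]; see also [3]. Our contribution is to encode about $\sqrt n$ independent copies of this problem in the same $n$ variables of one separable convex program, although each copy alone requires nearly $n$ queries.

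## 2. Separable convex problem with given grids.

We consider instances of the form

$$\begin{aligned}\min\ &F(x)=\sum_{j=1}^nF_j(x_j)\\ \text{s.t. }&Ax=b,\\ &\mathbf 0\le x\le u,\end{aligned}\tag{1}$$

with real data, $u>\mathbf 0$, and a nonempty feasible set $K$. For each $j$ we are given a *grid*, that is, a finite subset of $[0,u_j]$ containing both endpoints. It divides $[0,u_j]$ into at most $N$ closed intervals, called *pieces*, where $N\ge2$. The function $F$ is *admissible* if each $F_j:\mathbb R\to\mathbb R$ is convex, is linear on every piece, and is continued outside $[0,u_j]$ with the slopes of the first and last pieces.

An algorithm knows $A$, $b$, $u$, and the grids. An *evaluation* returns $F_j(\xi)$ for one index $j$ and one real number $\xi$. All other computation is free.

Let $Q(n,N)$ be the least $q$ such that, for all constraints and grids, some deterministic algorithm finds an optimal solution for every admissible $F$ with at most $q$ evaluations. Define $Q^{\rm rand}(n,N)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ for every admissible $F$. Clearly $Q^{\rm rand}\le Q$.

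We use the standard optimality condition. A point $x\in K$ is optimal if and only if there is a vector $y$ with

$$y_j\in\partial F_j(x_j)\quad\forall j,\qquad y^T(z-x)\ge0\quad\forall z\in K.\tag{2}$$

Each $\partial F_j(x_j)$ is determined by at most three values of $F_j$, which explains why $3n$ evaluations verify optimality.

Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. Sections 3 and 4 use only that $K$ is a nonempty compact convex subset of the box.

## 3. Gaps and completions.

The idea of the algorithm is to run $n$ binary searches, one for each component of an optimal solution. The difficulty is that an evaluation does not tell us on which side that component lies. We will show that one can nevertheless choose an unexplored interval at random so that it contains the respective component with probability $\Omega(1/\sqrt n)$.

To *probe* a piece is to find its slope by two evaluations. The piece is then *known*. We assume that the first and last pieces of every variable are known.

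A *gap* of variable $j$ is the union $J$ of a maximal run of consecutive unknown pieces. Thus the gaps of one variable are disjoint closed intervals. Gaps of different variables are regarded as different objects. If $c^-\le c^+$ are the slopes of the two known pieces adjacent to $J$, we put

$$\operatorname{area}(J)=(c^+-c^-)\cdot\operatorname{length}(J).$$

If $c^-=c^+$, all slopes in $J$ are determined, and we declare its pieces known. Hence every gap has positive area.

A *completion* is an admissible function with the correct slopes on all known pieces. In particular, $F$ is a completion. For a completion $G$, let $x^G$ be its minimizer over $K$ of least Euclidean norm, and fix a vector $y^G$ satisfying (2) for $G$ and $x^G$. Let $\Gamma(G)$ be the set of gaps that contain the respective component of $x^G$. It has at most one gap of each variable.

**Lemma 1.** *If $G$ and $H$ are completions and $\Gamma(G)\cap\Gamma(H)=\emptyset$, then $x^G=x^H$, and both sets are empty.*

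*Proof.* Let $\tilde G$ have the slopes of $G$ in the gaps of $\Gamma(G)$ and the slopes of $H$ elsewhere. In each gap, the slopes are nondecreasing and lie between the adjacent known slopes. So $\tilde G$ is a completion.

Every piece containing $x^G_j$ is known or lies in a gap of $\Gamma(G)$. Therefore $\tilde G-G$ is constant in a neighborhood of $x^G$. It follows that $x^G$ is a local, and hence global, minimizer of $\tilde G$ over $K$, and that the optimal sets of $G$ and $\tilde G$ coincide near $x^G$. Thus $x^G$ minimizes the norm locally, and hence globally, over the convex optimal set of $\tilde G$. That is, $x^{\tilde G}=x^G$.

Since $\Gamma(H)$ is disjoint from $\Gamma(G)$, the same argument gives $x^{\tilde G}=x^H$. Consequently $\Gamma(G)=\Gamma(H)$, and both sets are empty. ■

We say that a gap of variable $j$ *separates* $G$ and $H$ if it lies in the open interval between $x_j^G$ and $x_j^H$. Denote

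$$\lambda(G,H)=\sum_{J\in\Gamma(G)\cap\Gamma(H)}\operatorname{area}(J).$$

**Lemma 2.** *The total area of the gaps separating $G$ and $H$ is at most $\lambda(G,H)$.*

*Proof.* Adding the inequalities (2) for $G$ and $H$, we obtain

$$\sum_{j=1}^n(x_j^H-x_j^G)(y_j^H-y_j^G)\le0.\tag{3}$$

Suppose that $x_j^G$ and $x_j^H$ lie in a common gap $J$. Then $y_j^G$ and $y_j^H$ lie between the slopes adjacent to $J$, so the $j$th term is at least $-\operatorname{area}(J)$. No gap of this variable separates $G$ and $H$.

For every other $j$, we claim that the $j$th term is at least the total area of the separating gaps of variable $j$. This is clear if $x_j^G=x_j^H$, so assume $x_j^G<x_j^H$. The open interval between these points meets the interior of a known piece, since otherwise both points would lie in one gap. The slope of every such piece is at least $y_j^G$ and at most $y_j^H$. Hence $y_j^H-y_j^G$ is nonnegative and is at least $c^+-c^-$ for each separating gap. The total length of these gaps is at most $x_j^H-x_j^G$, which proves the claim.

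Substituting these estimates into (3) proves the lemma. ■

Suppose that no set $\Gamma(G)$ is empty. By Lemma 1, these sets intersect pairwise, so a uniformly chosen member of one of them belongs to any other with probability at least $1/n$. Lemma 2 allows us to improve this bound.

**Lemma 3.** *Suppose that $\Gamma(G)\neq\emptyset$ for every completion $G$. Then there is a probability distribution $\pi$ on the gaps such that*

$$\sum_{J\in\Gamma(G)}\pi(J)\ge\frac1{\sqrt{20n}}\quad\text{for every completion }G.\tag{4}$$

*Proof.* There are finitely many sets $\Gamma(G)$. Choose one completion for each of them, and let $\mu$ be any probability distribution on the chosen completions. Write $\mu_J=\mu\{G\mid J\in\Gamma(G)\}$. By the minimax theorem, it suffices to prove that $\max_J\mu_J\ge1/\sqrt{20n}$. Below, all completions are among the chosen ones.

Let $\lambda^*\ge0$ be the least number for which there is a $G_0$ such that

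$$\mathcal B=\{H\mid\lambda(G_0,H)\le\lambda^*\}$$

has measure at least $1/2$. Fix such a $G_0$, and let $\mathcal U=\bigcup_{H\in\mathcal B}\Gamma(H)$. Define $w(J)=\min\{1,\operatorname{area}(J)/\lambda^*\}$ if $\lambda^*>0$, and $w(J)=1$ if $\lambda^*=0$. We first show that

$$\sum_{J\in\mathcal U}w(J)\le5n.\tag{5}$$

Consider the gaps of variable $j$ in $\mathcal U$. Set aside the leftmost one, the rightmost one, and the one containing $x_j^{G_0}$, if they exist. Their total weight is at most 3.

The rightmost gap contains $x_j^H$ for some $H\in\mathcal B$. All remaining gaps to the right of $x_j^{G_0}$ separate $G_0$ and $H$, so their total area is at most $\lambda^*$ by Lemma 2. The same holds on the left. If $\lambda^*>0$, the remaining gaps therefore have total weight at most 2. If $\lambda^*=0$, there are no remaining gaps, because areas are positive. This proves (5).

By the minimality of $\lambda^*$, for every $G$ the set $\{H\mid\lambda(G,H)<\lambda^*\}$ has measure less than $1/2$. Draw $G$ and $H$ independently from $\mu$. With probability at least $1/4$, we have $G\in\mathcal B$ and $\lambda(G,H)\ge\lambda^*$. In this event, $\Gamma(G)\cap\Gamma(H)$ is a subset of $\mathcal U$ of weight at least 1. For $\lambda^*>0$ this follows from the definition of $w$, and for $\lambda^*=0$ it follows from Lemma 1. Taking expectations and using (5), we obtain

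$$\frac14\le\sum_{J\in\mathcal U}w(J)\mu_J^2\le5n\max_J\mu_J^2.\qquad■$$

## 4. Charging algorithm.

We could draw a gap from $\pi$ and halve it. To obtain a deterministic algorithm, we instead let every gap $J$ accumulate a charge $\chi(J)$ at the rate $\pi(J)$, and we halve it when the charge reaches 1.

**Charging algorithm**

**Input:** The set $K$, the grids, and an oracle for an admissible $F$.
**Output:** An optimal solution.

1. Probe the first and last pieces of every variable. Give every gap the charge 0.
2. If some completion $G$ has $\Gamma(G)=\emptyset$, return $x^G$.
3. Choose a distribution $\pi$ satisfying (4).
4. Let $\tau\ge0$ be the largest number with $\chi(J)+\tau\pi(J)\le1$ for all gaps $J$. Set $\chi:=\chi+\tau\pi$.
5. Choose a gap of charge 1 and probe a middle one of its pieces. Give the new gaps, of which there are at most two, the charge 0. Go to step 2.

**Theorem 4.** *The charging algorithm finds an optimal solution, and*

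$$Q(n,N)\le4n+9n^{3/2}\log(2N).$$

*Proof.* Each execution of step 5 probes a new piece, so the algorithm terminates. By Lemma 1 with $H=F$, the returned point is $x^F$.

Suppose that step 5 is executed $q$ times, and let $\Theta$ be the sum of all the values $\tau$. This is the total charge distributed. Each halved gap has received charge 1, so $q\le\Theta$.

The function $F$ is a completion at every iteration, and $x^F$ does not depend on the iteration. By (4), the gaps containing the respective component of $x^F$ receive a total charge of at least $\Theta/\sqrt{20n}$.

For a fixed $j$, the gaps that contain $x_j^F$ in the course of the algorithm are nested, and each has at most half as many pieces as its predecessor. There are at most $\log(2N)$ of them, and each receives charge at most 1. Hence

$$q\le\Theta\le\sqrt{20n}\cdot n\log(2N).$$

The number of evaluations is at most $4n+2q$, and $2\sqrt{20}<9$. ■

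**Remark 4.1.** Steps 2 and 3 need no evaluations, but they refer to all completions. A simpler method takes a single completion $G$ with a constant slope in each gap. It stops if $\Gamma(G)$ is empty and otherwise halves all gaps of $\Gamma(G)$. By Lemma 1, one of these gaps belongs to $\Gamma(F)$. This gives $O(n\log N)$ iterations and $O(n^2\log N)$ evaluations, each iteration solving one linear program and one least-norm problem. The argument parallels Clarkson's observation [5] that the constraints violated by the solution of a relaxation, if there are any, include a member of the optimal basis.

## 5. A search problem and its representation by vectors.

We now describe a search problem that requires order $k^2$ queries, and we represent its solutions by vectors of dimension $O(k^2\log k)$. Each component will be nonzero with probability at most $2/k$. This sparsity will allow us, in Section 6, to place $k$ independent problems on the same variables.

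Let $k=2^\ell\ge8$. A *table* $\omega$ consists of the entries

$$M(i,p)\in\{0,1\},\qquad B(i,s)\in[k],\qquad P(i,r,\kappa)\in[k],$$

where all indices range over $[k]$ and $r\ne i$. Each entry belongs to the *row* given by its first index. The cell $(i,p)$ is *marked* if $M(i,p)=1$. The *key* of row $i$ is the number $\kappa_i\in[k]$ with

$$\kappa_i\equiv1+\sum_{s=1}^kB(i,s)\pmod k.$$

Row $i$ is a *winner* if it has no marked cell and the cell $(r,P(i,r,\kappa_i))$ is marked for every $r\ne i$. A table has at most one winner. We call it *valid* if it has one.

We define a distribution $\mathcal D$ on valid tables in two steps. First, form a table $\omega^0$. Choose $p_1,\dots,p_k$ and all entries of $B$ independently and uniformly in $[k]$, mark exactly the cells $(r,p_r)$, and set all entries of $P$ to 1. Second, choose a row $i$ uniformly, unmark $(i,p_i)$, and set $P(i,r,\kappa_i):=p_r$ for all $r\ne i$. The resulting table $\omega$ has the winner $i$.

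**Lemma 5.** *Let $\omega_1,\dots,\omega_T$ be drawn independently from $\mathcal D$. If a randomized algorithm reads at most $q$ entries in total and finds all $T$ winners with probability at least $1/2$, then $q\ge Tk^2/128$.*

*Proof.* First consider a deterministic algorithm for one table that always reads at most $q'$ entries, none of them twice. Run it on $\omega^0$. Call a read *early* if it is among the first $k/2$ reads in its row. Call a read in row $i$ a *hit* if it concerns $M(i,p_i)$ or an entry $P(i,r,\kappa_i)$.

Given the previous answers, an early read of $M$ is a hit with probability at most $2/k$. An early read of $P$ is a hit with probability $1/k$, because some entry of $B$ in that row is still unread and so the key is uniform. Hence the expected number of rows with an early hit is at most $2q'/k$. At most $2q'/k$ rows have a read that is not early.

If the row chosen in the second step has no hit, the algorithm behaves identically on $\omega$ and $\omega^0$. That row is independent of $\omega^0$, and the algorithm outputs only one row. Its probability of success is therefore at most

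$$\frac{4q'}{k^2}+\frac1k.\tag{6}$$

By averaging, (6) also holds for randomized algorithms.

Now consider $T$ tables. For some $t$, the expected number of reads in $\omega_t$ is at most $q/T$. We obtain an algorithm for one table by generating the other tables ourselves and stopping before the number of reads in $\omega_t$ exceeds $4q/T$. By Markov's inequality, it succeeds with probability at least $1/4$. Then (6) gives $1/4\le16q/(Tk^2)+1/8$. ■

In the next lemma, $\xi$, $\eta$, and $h$ should be thought of as a breakpoint of a convex function, a subgradient at that point, and the value there.

**Lemma 6.** *Let $n=(6\ell+10)k^2$. For every $j\in[n]$ there are a finite set $\Sigma_j\ni0$ of integers, called labels, and numbers $\xi_j^\omega(a)$, $\eta_j^\omega(a)$, $h_j^\omega(a)$, defined for all tables $\omega$ and all $a\in\Sigma_j$, with the following properties.*

*(i) The three numbers vanish for $a=0$. For $a\ne0$, they are determined by at most one entry of $\omega$, whose position depends only on $j$ and $a$.*

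*(ii) The function $\xi_j^\omega$ is integer-valued and strictly increasing. For each $j$, at most $2k^2$ nonzero values occur over all tables and labels.*

*(iii) For all labels $a\neq a'$,*

$$h_j^\omega(a')-h_j^\omega(a)-\eta_j^\omega(a)\big(\xi_j^\omega(a')-\xi_j^\omega(a)\big)\ge1.$$

*Moreover, every valid table $\omega$ has labels $a_j(\omega)\in\Sigma_j$ such that the vectors with components $x_j^\omega=\xi_j^\omega(a_j(\omega))$ and $y_j^\omega=\eta_j^\omega(a_j(\omega))$ satisfy the following.*

*(iv) The product $(x^\omega)^Ty^{\omega'}$ has the same value for all valid tables $\omega,\omega'$.*

*(v) The vector $x^\omega$ determines the winner of $\omega$.*

*(vi) If $\omega$ is drawn from $\mathcal D$, then $\Pr[a_j(\omega)\ne0]\le2/k$ for every $j$.*

*Proof.* We first construct a circuit which, given the winner, computes the cells to which it points. We then assign variables to the gates and to the cells.

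*The circuit.* The signals of the circuit are its inputs $e_1,\dots,e_k$ and the outputs of its gates. A gate $g$ reads two signals $\sigma_{g1}$ and $\sigma_{g2}$. If only one is specified below, the second is the constant 0. The gate forms $\alpha_g=\sigma_{g1}+\sigma_{g2}$ and outputs $\beta_g=\varphi_g(\alpha_g)$, where $\varphi_g$ maps $\{0,\dots,k\}$ to itself and $\varphi_g(0)=0$.

Identify $[k]$ with the strings of $\ell$ bits. The gates, and the values $\varphi_g(\alpha)$ for $\alpha\in[k]$, are as follows.

- The *adder* $(i,s)$, for $i,s\in[k]$, reads $e_i$ if $s=1$ and the adder $(i,s-1)$ otherwise. It outputs the element of $[k]$ congruent to $\alpha+B(i,s)$ modulo $k$.
- The *pointer* $(i,r)$, for $i,r\in[k]$, reads the adder $(i,k)$. It outputs $P(i,r,\alpha)$ if $r\ne i$, and 0 if $r=i$.
- The *switch* $(r,s,v,v')$ is defined for $r\in[k]$, $s\in[\ell]$, and $v,v'\in[k]$ that agree in all bits except possibly the $s$th. It reads the pointer $(v,r)$ if $s=1$, and the two switches $(r,s-1,\cdot,v)$ otherwise. It outputs $\alpha$ if the $s$th bits of $\alpha$ and $v'$ agree, and 0 otherwise.
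- The *final gate* $(r,p)$, for $r,p\in[k]$, reads the two switches $(r,\ell,\cdot,p)$. It outputs 1 for every $\alpha\in[k]$. We denote its output by $z_{rp}$.

There are $(2\ell+3)k^2$ gates.

For a valid table with winner $i$, set $e_i=1$ and all other inputs to 0. The adders of row $i$ compute $\kappa_i$. For $r\ne i$, the pointer $(i,r)$ outputs $p_r=P(i,r,\kappa_i)$. This number passes through the switches $(r,s,v_{s-1},v_s)$, where $v_s$ consists of the first $s$ bits of $p_r$ followed by the last $\ell-s$ bits of $i$. All other switches output 0. Thus each gate reads at most one nonzero signal, so $\alpha_g\le k$, and

$$z_{rp}=1\iff r\ne i\text{ and }p=p_r.\tag{7}$$

*The weights.* Put $\Lambda=6k$. Give every final gate the weight $c_g=k+1$. Going backward through the circuit, give every other gate $f$ the weight

$$c_f=2\Lambda^2\sum_{g\text{ reads }f}c_g.\tag{8}$$

The circuit is layered, and all gates of one layer are read by equally many gates. Hence the adders $(i,1)$ have a common weight $c$. Put $E=4\Lambda^2c$.

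*The variables.* Each gate $g$ receives three variables. Two of them, distinguished by the choice of sign, have the labels $0,\dots,k$ and

$$\xi(a)=\Lambda a\pm\varphi_g(a),\qquad\eta(a)=c_g\big(\Lambda a\mp\varphi_g(a)\big),\qquad h(a)=\tfrac12c_g\,\xi(a)^2.$$

(This is Minty's correspondence [13] between nonexpansive maps and monotone relations.) The third has the labels $-k,\dots,k$ and

$$\xi(a)=a,\qquad\eta(a)=2\Lambda^2c_ga,\qquad h(a)=\Lambda^2c_ga^2.$$

For a valid table, the three variables receive the labels $\alpha_g$, $\alpha_g$, and $\sigma_{g1}-\sigma_{g2}$.

Each cell $(r,p)$ receives one variable with the labels 0 and 1. For the label 0, all three numbers vanish. For the label 1, let

$$(\xi,\eta)=\begin{cases}(E-2,\ 1),&M(r,p)=0,\\(2,\ k+1),&M(r,p)=1,\end{cases}\qquad h=\tfrac12\xi\eta.$$

For a valid table, this variable receives the label $e_r+z_{rp}$. The cell is unmarked if $e_r=1$ and marked if $z_{rp}=1$. Its components are therefore

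$$x_{rp}=(E-2)e_r+2z_{rp},\qquad y_{rp}=e_r+(k+1)z_{rp}.\tag{9}$$

The number of variables is $3(2\ell+3)k^2+k^2=n$.

*Verification.* Properties (i) and (ii) follow directly from the definitions. Property (v) follows from (9), because $E-2>2$.

Consider (iii), and put $D=\xi(a')-\xi(a)$. For the first two variables of a gate, $|D|\ge\Lambda-k=5k$, and the expression in (iii) equals

$$c_g\big(\tfrac12D^2\pm2\varphi_g(a)D\big)\ge c_g|D|\big(\tfrac12|D|-2k\big)\ge1.$$

For the third variable it equals $\Lambda^2c_gD^2\ge1$. For a cell it equals $\xi(1)\eta(1)/2\ge1$ for both orders of the labels.

To prove (iv), mark the signals of $\omega'$ by primes, and let $i$ and $i'$ be the two winners. The three variables of a gate $g$ contribute to $(x^\omega)^Ty^{\omega'}$ the amount

$$\begin{aligned}&2c_g(\Lambda^2\alpha_g\alpha_g'-\beta_g\beta_g')+2\Lambda^2c_g(\sigma_{g1}-\sigma_{g2})(\sigma_{g1}'-\sigma_{g2}')\\&\qquad=4\Lambda^2c_g(\sigma_{g1}\sigma_{g1}'+\sigma_{g2}\sigma_{g2}')-2c_g\beta_g\beta_g'.\end{aligned}$$

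When we sum over all gates, (8) cancels the term $\beta_f\beta_f'$ of every nonfinal gate $f$. Let $\delta=1$ if $i=i'$, and $\delta=0$ otherwise. The gates contribute in total

$$E\delta-2(k+1)\sum_{r,p}z_{rp}z_{rp}'.$$

By (7) and (9), the cells contribute

$$k(E-2)\delta+\big((k+1)(E-2)+2\big)(1-\delta)+2(k+1)\sum_{r,p}z_{rp}z_{rp}'.$$

The sum of these two expressions is $(k+1)(E-2)+2$ for both values of $\delta$.

It remains to prove (vi). The labels of a gate are zero unless $\alpha_g\ne0$. For an adder or a pointer, this requires its first index to be the winner. For a switch $(r,s,v,v')$, it requires $v=v_{s-1}$, and the string $v_{s-1}$ is uniform because $i$ and $p_r$ are independent and uniform. For a final gate $(r,p)$, it requires $p=p_r$. Each of these events has probability $1/k$. The label of a cell $(r,p)$ is zero unless $r=i$ or $p=p_r$, which has probability at most $2/k$. ■

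## 6. Lower bound.

Fix positive integers $T$ and $d$, and tables $\omega_1,\dots,\omega_T$. We encode the tables as different digits of the variables.

Let $Z\ge1$ be the least integer bounding the absolute values of all numbers $\xi$, $\eta$, $h$ in Lemma 6, over all tables. Put $R=7T^2Z^2$ and $U=R^{T+1}$.

Fix a variable $j$. A *word* is a sequence $\mathbf a=(a_1,\dots,a_T)\in\Sigma_j^T$ with at most $d$ nonzero labels. Write $\xi_t=\xi_j^{\omega_t}(a_t)$, and define $\eta_t$ and $h_t$ likewise. Put

$$X(\mathbf a)=\sum_{t=1}^TR^t\xi_t,\qquad Y(\mathbf a)=\sum_{t=1}^TR^t\eta_t,\qquad V(\mathbf a)=\sum_{t=1}^TR^{2t}h_t+\sum_{s<t}R^{s+t}\xi_s\eta_t.$$

Since $R>2TZ$, two sums $\sum_tR^t\xi_t$ with integer digits $|\xi_t|\le Z$ are ordered by their highest differing digit, and they lie in $(-U,U)$. In particular, such a sum determines its digits. By Lemma 6(ii), the numbers $X(\mathbf a)$ are distinct, and the order they induce on the words does not depend on the tables.

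Let $F_j$ be the piecewise-linear function interpolating the points $(X(\mathbf a),V(\mathbf a))$. Continue it to the left of the first word $\mathbf a$ with slope $Y(\mathbf a)-1$, and to the right of the last word $\mathbf a$ with slope $Y(\mathbf a)+1$.

As the grid of variable $j$, take $\pm U$ and all sums $\sum_tR^t\xi_t$ with at most $d$ nonzero digits, each being one of the values counted in Lemma 6(ii). This grid does not depend on the tables, contains all breakpoints of $F_j$, and has at most

$$N=(1+2Tk^2)^d+1\tag{10}$$

pieces.

**Lemma 7.** *The function $F_j$ is convex, and for every word $\mathbf a$,*

$$F_j(\xi)>V(\mathbf a)+Y(\mathbf a)\big(\xi-X(\mathbf a)\big)\quad\forall\xi\ne X(\mathbf a).\tag{11}$$

*The value of $F_j$ at any real point can be found by reading at most $d(\log N+3)$ entries of the tables.*

*Proof.* Let $\mathbf a\ne\mathbf a'$ be words, let $t$ be the highest index at which they differ, and mark the numbers belonging to $\mathbf a'$ by primes. Consider

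$$D=V(\mathbf a')-V(\mathbf a)-Y(\mathbf a)\big(X(\mathbf a')-X(\mathbf a)\big).$$

The terms of $V(\mathbf a')-V(\mathbf a)$ that involve an index above $t$ add up to

$$\Big(\sum_{r>t}R^r\eta_r\Big)\big(X(\mathbf a')-X(\mathbf a)\big).$$

They cancel against the corresponding part of the last term of $D$. Hence

$$D=\sum_{s\le t}R^{2s}(h_s'-h_s)+\sum_{s<r\le t}R^{s+r}(\xi_s'\eta_r'-\xi_s\eta_r)-\sum_{r,s\le t}R^{r+s}\eta_r(\xi_s'-\xi_s).$$

The coefficient of $R^{2t}$ is $h_t'-h_t-\eta_t(\xi_t'-\xi_t)$, which is at least 1 by Lemma 6(iii). There are at most $3T^2$ other terms, each of absolute value at most $2Z^2R^{2t-1}$. Our choice of $R$ gives $D>0$.

Apply this to two consecutive words in both orders. It follows that the slope of $F_j$ between them lies strictly between their values of $Y$, being greater than that of the left word. Thus, at every point $X(\mathbf a)$, the left slope is less than $Y(\mathbf a)$ and the right slope is greater. This proves convexity and (11).

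By Lemma 6(i), the numbers $X(\mathbf a)$, $Y(\mathbf a)$, and $V(\mathbf a)$ are determined by at most $d$ entries. There are fewer than $N$ words, and their order is known. A binary search therefore finds the words adjacent to a given point, and with them the value of $F_j$, after examining at most $\log N+3$ words. ■

We now define the constraints. Fix a valid table $\bar\omega$, and let $W$ be the linear span of the vectors $x^\omega-x^{\bar\omega}$ over all valid tables $\omega$. Consider

$$\begin{aligned}\min\ &\sum_{j=1}^nF_j(x_j)\\ \text{s.t. }&x-\Big(\sum_{t=1}^TR^t\Big)x^{\bar\omega}\in W,\\ &-U\mathbf 1\le x\le U\mathbf 1.\end{aligned}\tag{12}$$

These constraints do not depend on $\omega_1,\dots,\omega_T$. After a translation by $U\mathbf 1$, this is an instance of (1) with rational data and an admissible objective function.

**Theorem 8.** *There is an absolute constant $C$ such that, as $n\to\infty$,*

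$$Q^{\rm rand}(n,N)=\Omega\big(n^{3/2}/\log^{9/2}n\big)\quad\text{for }N\ge n^{C\log n},$$

*and, for every fixed $\theta\in(0,1/2)$,*

$$Q^{\rm rand}(n,N)=\Omega\big(n^{3/2-\theta}\big)\quad\text{for }N\ge n^{C/\theta}.$$

*Proof.* It suffices to consider $n=(6\ell+10)4^\ell$. For other $n$, we take the largest such number below $n$ and add variables of cost zero, which loses only a constant factor. Since $Q^{\rm rand}$ is nondecreasing in $N$, we may use the value (10).

Draw $\omega_1,\dots,\omega_T$ independently from $\mathcal D$. Call the outcome *good* if, for every $j$, the sequence

$$\mathbf a^j=(a_j(\omega_1),\dots,a_j(\omega_T))$$

has at most $d$ nonzero labels, that is, if it is a word. By Lemma 6(vi), the probability that the outcome is not good is at most

$$n\,\frac{(2T/k)^d}{d!}.\tag{13}$$

For a good outcome, put

$$x^*=\sum_{t=1}^TR^tx^{\omega_t},\qquad y^*=\sum_{t=1}^TR^ty^{\omega_t}.$$

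The point $x^*$ is feasible for (12). By Lemma 6(iv), each $y^{\omega_t}$ is orthogonal to $W$, and hence so is $y^*$. Since $x_j^*=X(\mathbf a^j)$ and $y_j^*=Y(\mathbf a^j)$, inequality (11) gives

$$F(x)>F(x^*)+(y^*)^T(x-x^*)=F(x^*)$$

for every feasible $x\ne x^*$. Thus $x^*$ is the unique optimal solution. Its digits are the vectors $x^{\omega_t}$, which determine all $T$ winners by Lemma 6(v).

Suppose that (13) is at most $1/6$ and that an algorithm solves (12) with probability at least $2/3$ using at most $q$ evaluations. We answer its evaluations by means of Lemma 7. This finds all winners with probability at least $1/2$ and reads at most $qd(\log N+3)$ entries. By Lemma 5,

$$q\ge\frac{Tk^2}{128\,d(\log N+3)}.\tag{14}$$

For the first assertion, choose $T=k$ and $d=\ell$. Then (13) equals $(6\ell+10)8^\ell/\ell!$, which tends to zero, and (10) gives $\log N=O(\ell^2)$. So $N=n^{O(\log n)}$, and (14) gives

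$$q=\Omega(k^3/\ell^3)=\Omega\big(n^{3/2}/\log^{9/2}n\big).$$

For the second assertion, choose $T=\lceil k^{1-\theta}\rceil$ and $d=\lceil3/\theta\rceil$. For fixed $\theta$, the value (13) is $O(n/k^3)$, which tends to zero. We have $N=n^{O(1/\theta)}$, and (14) gives $q=\Omega(k^{3-\theta}/\ell)=\Omega(n^{3/2-\theta})$. ■

**Remark 6.1.** The hard instances do not require numbers of superpolynomial size. The circuit has $O(k)$ layers, so $\log Z=O(k\log k)$ and, for $T\le k$, $\log U=O(n)$. All grid points and the values at the breakpoints therefore have $O(n)$ bits. The space $W$ has a basis consisting of vectors $x^\omega-x^{\bar\omega}$, so $A$ and $b$ can be chosen of size polynomial in $n$.

Theorems 4 and 8 together answer our question.

**Corollary 9.** *The least $\gamma$ for which $Q(n,N)=O\big(n^\gamma\log^c(nN)\big)$ holds with some constant $c$ is $\gamma=3/2$. The same is true for $Q^{\rm rand}$.*

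*Proof.* By Theorem 4, $\gamma=3/2$ is possible. For $N=\lceil n^{C\log n}\rceil$ we have $\log(nN)=O(\log^2n)$, so Theorem 8 excludes every smaller value. ■

## 7. Conclusions.

We have shown that, for arbitrarily spaced grids, the number of evaluations needed to solve a separable piecewise-linear convex problem exactly has the exponent $3/2$ in the number of variables, when polylogarithmic factors in $n$ and $N$ are ignored. Finding an optimal solution thus requires polynomially more evaluations than verifying one, and randomization does not change the exponent.

The upper bound concerns evaluations only. It remains open whether it can be attained with polynomially many arithmetic operations and calls to a linear programming oracle, and the exact logarithmic factors are also open. Our lower bound uses highly nonuniform grids and a general coefficient matrix. It would be interesting to determine the exponent for network flow constraints and its dependence on the number of equations.
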